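# Adaptive Seat Protection with Many Fare Classes: Convergence for Arbitrary Demand Distributions and a Sharp Variance Bound

Claude

*Autonomous unpublished manuscript*

We study the fill-event algorithm of van Ryzin and McGill (2000) for learning nested protection levels when fare class demands are independent and fill events are observable. Their convergence theorem needs three regularity conditions, and the exponent in its error bound halves from one class to the next. We prove that the iterates converge almost surely to the optimal set for arbitrary demand distributions. Suppose next that the distributions are continuous and that the optimality equations have positive slopes at the solution, the smallest being $g$. With steps $a/(n+B)$ and $ag\ge1$, every protection level then has an asymptotic mean-square error no larger than in a two-class problem with the same discount ratio and slope $g$. The threshold is sharp: for each $ag\in(1/2,1)$, the error constant can grow exponentially with the number of classes. For bounded demands with bounded densities, under the original growth condition and with a larger $a$, we give finite-sample bounds that are polynomial in the number of classes.

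(*Revenue Management*; *Protection Levels*; *Stochastic Approximation*; *Asymptotic Variance*; *Distribution Free*)

## Introduction

An airline that sells one cabin at several fares has to decide how many seats to withhold from each discount class. In the standard single-leg model, demands are independent and lower fares book first. The optimal policy is then a set of nested protection levels (Littlewood 1972, Brumelle and McGill 1993). Van Ryzin and McGill (2000) proposed learning these levels without a forecast. After each departure, their algorithm records which of a nested family of *fill events* occurred and moves each level up or down by a small step.

With two fare classes this is the quantile recursion of Robbins and Monro (1951), whose behavior is classical (Chung 1954). Let $\rho$ be the discount ratio, $g$ the density of high-fare demand at the optimal level, and $a/(n+B)$ the step after flight $n$. If $ag>1/2$, the asymptotic variance of the error is

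$$\frac{a^2\rho(1-\rho)}{2ag-1}\cdot\frac1n. \tag{1}$$

With more classes, each level is adjusted using events that depend on the levels for all higher fares, so errors pass down the fare ladder. Van Ryzin and McGill prove almost sure convergence under three regularity conditions, with a mean-square error of order $n^{-\beta/2^{i-1}}$ at level $i$ for some $\beta>0$. They also observe slower convergence for the low classes in simulations. They leave open the behavior with many classes, in the short run, and under nonstationary demand.

Later work has mostly changed the algorithm or the criterion. Kunnumkal and Topaloglu (2009) prove almost sure convergence of a different stochastic approximation method for discrete demand. Huh and Rusmevichientong (2014) obtain an average loss of $O(1/\sqrt T)$ over $T$ flights with a gradient method. Agarwal et al. (2024) obtain $O(\sqrt{T\log T})$ regret by an optimistic method for discrete demand, in a general framework that Zhuo and Nagarajan (2026) and Hu and Ghuge (2026) have since sharpened. None of these results bounds the error of the fill-event iterates.

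General stochastic approximation theory expresses the limiting covariance as the solution of a Lyapunov equation (Fabian 1968, Chen et al. 2020). It does not say how that solution grows along a cascade. How much accuracy does nesting cost?

We show that the asymptotic cost is zero if the steps are large enough, and that it can be exponential otherwise.

- **Convergence (Theorem 1).** All three regularity conditions can be dropped. The distributions may have atoms, gaps and unbounded support, and the optimum need not be unique.
- **Variance (Theorem 2).** For continuous distributions, let $g>0$ be the smallest slope of the optimality equations at the solution. If $ag\ge1$, the two-class formula (1) bounds the asymptotic mean-square error of every level, however many classes there are.
- **Finite samples (Theorem 3).** For bounded demands with bounded densities, under the original growth condition and for larger $a$, an $O(1/n)$ bound holds at every flight with a polynomial constant. Under one further smoothness condition, the error is at most (1) plus a polynomial multiple of $n^{-3/2}$.
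- **Sharpness (Theorem 4).** The classical condition $ag>1/2$ is not enough for the variance bound. For each $ag\in(1/2,1)$, the limiting error can exceed (1) by a factor exponential in the number of classes.

Several tools come from elsewhere. Theorem 1 uses the ODE method (Kushner and Yin 2003). Lemma 2 uses ladder decompositions of random walks (Feller 1971, Ch. XII). Controlling a cascade frequency by frequency is standard in work on vehicle strings (Seiler et al. 2004). Lemma 5 is in the spirit of the analyses of policy gradient methods by Bhandari and Russo (2024) and Chen, Hu and Zhao (2024), although the fill-event direction is not a gradient. The main new ingredients are a sign property of the fill-event covariance (Lemma 3) and a Lyapunov function for the algorithm (Lemma 5).

We set up the model in §1 and the algorithm in §2. The convergence results are proved in §3. Integer and nonstationary demand are treated in §4, and the lower bound in §5. We conclude in §6.

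## 1. Notation, Model, and Optimal Protection Levels

There are $k+1$ classes with fares $f_1>\dots>f_{k+1}>0$. Put $\rho_i=f_{i+1}/f_1$, so that $1=\rho_0>\rho_1>\dots>\rho_k>0$. The demands $X_1,\dots,X_k$ are independent, nonnegative and finite. Demand for class $k+1$ plays no role. Except in §4.2, the demand vectors $X^1,X^2,\dots$ of successive flights are i.i.d. We write $\|\cdot\|$ for the Euclidean norm and measure distances to sets in the maximum norm.

Let $S_i=X_1+\dots+X_i$ and $S_0=\theta_0=0$. For $\theta\in\mathbb R^k$, the fill events are

$$A_i=\{S_1>\theta_1,\dots,S_i>\theta_i\},$$

and $A_0$ is the sure event. Let $m_i(\theta)=P(A_i)$ and $h_i(\theta)=\rho_i-m_i(\theta)$.

Define $F_i(x;\theta)=P(A_{i-1},\,S_i>x)$ and $T_i(x;\theta)=P(A_i,\,S_i>x)$. Then $T_0(x)=\mathbf 1(x<0)$ and, by independence,

$$F_i(x)=E\,T_{i-1}(x-X_i),\qquad T_i(x)=F_i(\max\{x,\theta_i\})=\min\{F_i(x),m_i\}. \tag{2}$$

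Replacing $m_i$ by its target value gives $T_0^*=T_0$ and

$$F_i^*(x)=E\,T^*_{i-1}(x-X_i),\qquad T_i^*(x)=\min\{F_i^*(x),\rho_i\}. \tag{3}$$

Recursions of this kind also arise in the discrete inverse first-passage problem (Ekström and Janson 2016). The function $F_i^*$ is right-continuous and decreases from $\rho_{i-1}$ to $0$. Hence

$$\Theta_i^*=\{x:\ F_i^*(x)\le\rho_i\le F_i^*(x-)\} \tag{4}$$

is a nonempty compact interval. Let $\Theta^*=\Theta_1^*\times\dots\times\Theta_k^*$.

These are the optimal protection levels. Indeed, let $v_i(x)$ be the optimal expected revenue from classes $1,\dots,i$ with $x$ seats. Brumelle and McGill (1993) show that $v_i$ is concave and that levels satisfying $v_i'(\theta_i+)\le f_{i+1}\le v_i'(\theta_i-)$ are optimal. Differentiating the dynamic programming recursion gives $\min\{v_i'(x+),f_i\}=f_1F_i^*(x)$ for $x\ge0$, so their condition is (4).

If $x<\max\Theta^*_{i-1}$, then (3) gives $F_i^*(x)=\rho_{i-1}>\rho_i$. Thus every vector in $\Theta^*$ is nondecreasing.

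Write $\psi_i(x)=\rho_i-F_i^*(x)$. If the distributions are continuous and $\theta^*\in\Theta^*$, induction on (2) and (3) gives

$$h(\theta^*)=0,\qquad F_i^*=F_i(\cdot\,;\theta^*),\qquad \psi_i(x)=h_i(\theta_1^*,\dots,\theta^*_{i-1},x).$$

## 2. The Adaptive Algorithm

Let $H_i(\theta,X)=\rho_i-\mathbf 1(A_i)$, so that $EH(\theta,X)=h(\theta)$. From a fixed starting point $\theta^1$, the algorithm sets

$$\theta^{n+1}=\theta^n-\gamma_nH(\theta^n,X^n). \tag{5}$$

Except in §4.2, the steps are

$$\gamma_n=a(n+B)^{-\alpha},\qquad a>0,\quad B\ge0,\quad 0<\alpha\le1. \tag{6}$$

As in the theorem of van Ryzin and McGill, the fill events are assumed observable and the iterates are not truncated at capacity. Seats are controlled with the running maxima $\max_{j\le i}\theta^n_j$. These are at least as close to $\Theta^*$ as $\theta^n$ is, because the vectors in $\Theta^*$ are nondecreasing.

When the optimum is unique, put $e=\theta-\theta^*$ and $e^n=\theta^n-\theta^*$. The original theorem takes $\alpha=1$, assumes continuous distributions, and requires three conditions.

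**A1.** Demand is bounded.

**A2.** $(x-\theta_i^*)\psi_i(x)\ge\mu(x-\theta_i^*)^2$ for all $i$ and some $\mu>0$.

**A3.** Each $S_i$ has a Lipschitz distribution function.

Since $\psi_i$ is bounded, A2 is to be read on a bounded interval containing the iterates. The conclusions are that $\theta^n\to\theta^*$ a.s. and that, for some $\beta>0$,

$$E|e_i^n|^2\le C\gamma_n^{\beta/2^{i-1}}. \tag{7}$$

The halving in (7) can be removed by a routine argument. By A3, $|h_i(\theta)-\psi_i(\theta_i)|\le C\sum_{j<i}|e_j|$. Hence, for every $\varepsilon>0$,

$$E|e_i^{n+1}|^2\le\big(1-(2\mu-\varepsilon)\gamma_n\big)E|e_i^n|^2+C_\varepsilon\gamma_n\sum_{j<i}E|e_j^n|^2+\gamma_n^2 .$$

Induction on $i$ and the lemma of Chung (1954) give $E|e_i^n|^2=O(n^{-\beta})$ whenever $0<\beta\le1$ and $\beta<2a\mu$. However, the constants in this argument compound from class to class. Section 5 shows that exponential growth really occurs, so a different argument is needed to determine when it does not.

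## 3. Convergence Proofs

### 3.1. Arbitrary Demand Distributions

LEMMA 1. *If the steps are nonincreasing, then $\theta_i^n-\theta^n_{i-1}\ge\min\{\theta_i^1-\theta_{i-1}^1,\,-\gamma_1\}$ for all $i$ and $n$.*

PROOF. The difference changes by $\gamma_n[\rho_{i-1}-\rho_i-\mathbf 1(A_{i-1}\setminus A_i)]$. On $A_{i-1}\setminus A_i$ we have $\theta_i\ge S_i\ge S_{i-1}\ge\theta_{i-1}$. So the difference falls only from a nonnegative value, and then by at most $\gamma_1$. □

THEOREM 1. *Let the demands be independent with arbitrary distributions, and let the steps satisfy* (6). *For every $\theta^1$ and $\eta>0$, there is a $\zeta>0$ such that*

$$P\big(\operatorname{dist}(\theta^n,\Theta^*)>\eta\big)\le\exp(-n^\zeta)\quad\text{for all large }n .$$

*In particular, $\operatorname{dist}(\theta^n,\Theta^*)\to0$ a.s.*

PROOF. Let $t_n=\sum_{s<n}\gamma_s$ and $\nu=\rho_k/2$. The vectors $\xi^s=H(\theta^s,X^s)-h(\theta^s)$ are martingale differences with entries in $[-1,1]$. Given $n$, let $n_0$ be the last index with $t_{n_0}\le\nu t_n/4$. By (6), $n_0$ grows at least as fast as a positive power of $n$.

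Let $\mathcal E_n(\varepsilon)$ be the event that

$$\Big\|\sum_{s=p}^{q-1}\gamma_s\xi^s\Big\|_\infty\le\varepsilon(1+t_q-t_p)\quad\text{for all } n_0\le p<q\le n. \tag{8}$$

We have $\sum_{s=p}^{q-1}\gamma_s^2\le\gamma_{n_0}(t_q-t_p)$. By Azuma's inequality, $\mathcal E_n(\varepsilon)$ therefore fails with probability at most $2kn^2\exp(-2\varepsilon^2/\gamma_{n_0})$. It suffices to show that, for some $\varepsilon>0$ and all large $n$, the event $\mathcal E_n(\varepsilon)$ forces $\operatorname{dist}(\theta^n,\Theta^*)\le\eta$.

*Boundedness.* Choose $x_0$ with $P(S_k>x_0)\le\nu$. Then $h_i(\theta)\ge\nu$ whenever $\theta_i\ge x_0$. Suppose $\varepsilon\le\nu/2$ and (8) holds. Take $q\le n$ with $t_q\ge7t_n/8$, so that $t_q-t_{n_0}\ge3t_n/4$. If $\theta_i^s\ge x_0$ for all $n_0\le s<q$, then

$$\theta_i^q\le\theta_i^1+t_{n_0}+\varepsilon-\tfrac\nu2(t_q-t_{n_0})\le\theta_i^1+1 .$$

Otherwise, applying (8) after the last visit below $x_0$ gives $\theta_i^q\le x_0+\gamma_1+1$. Together with Lemma 1, this bounds all such $\theta^q$ by a constant.

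*Passage to a limit.* If the claim fails, there is a sequence of indices $n\to\infty$ and of sample paths that satisfy (8) with $\varepsilon\to0$ but have $\operatorname{dist}(\theta^n,\Theta^*)>\eta$. For $-t_n/9\le t\le0$, define $\vartheta^n(t)=\theta^q$, where $t_q\le t_n+t<t_{q+1}$. Hold $\vartheta^n$ constant before $-t_n/9$. These paths are uniformly bounded, and

$$\vartheta^n(t)-\vartheta^n(s)=-\int_s^t h(\vartheta^n(u))\,du+o(1)$$

uniformly on compact sets. Along a subsequence, $\vartheta^n$ converges locally uniformly to a bounded Lipschitz path $\vartheta$ on $(-\infty,0]$, and each $m_i(\vartheta^n(\cdot))$ converges weak-* in $L^\infty$ to some $\bar m_i$. Then $\dot\vartheta_i=\bar m_i-\rho_i$ a.e., and $\operatorname{dist}(\vartheta(0),\Theta^*)\ge\eta$.

*Identification of the limit.* We show by induction on $i$ that $\vartheta_i(t)\in\Theta_i^*$ for all $t$, and that $T_i(x;\vartheta^n(t))\to T_i^*(x)$ weak-* in $L^\infty(dt\,dx)$. This gives the desired contradiction. The second assertion is trivial for $i=0$.

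Suppose it holds for $i-1$. Averaging over $X_i$ is weak-* continuous, so $F_i(x;\vartheta^n(t))\to F_i^*(x)$ weak-*. By (2),

$$T_i=F_i\,\mathbf 1(x\ge\vartheta_i^n(t))+m_i\,\mathbf 1(x<\vartheta_i^n(t)).$$

The indicators converge a.e., so $T_i$ converges weak-* to

$$\bar T=F_i^*(x)\,\mathbf 1(x>\vartheta_i(t))+\bar m_i(t)\,\mathbf 1(x<\vartheta_i(t)).$$

The inequalities $T_i\le F_i$ and $T_i\le m_i$ pass to the limit. Hence $\bar T=\min\{F_i^*(x),\bar m_i(t)\}$ a.e. and, for almost every $t$,

$$F_i^*(\vartheta_i(t))-\rho_i\le\dot\vartheta_i(t)\le F_i^*(\vartheta_i(t)-)-\rho_i. \tag{9}$$

Suppose $\vartheta_i(t_0)>x>\max\Theta_i^*$ for some $t_0$ and $x$. By (9), $\dot\vartheta_i\le F_i^*(x)-\rho_i<0$ a.e. on $\{\vartheta_i>x\}$. Then $\vartheta_i(t)\to\infty$ as $t\to-\infty$, which is impossible. Values below $\min\Theta_i^*$ are excluded in the same way. So $\vartheta_i$ stays in $\Theta_i^*$.

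In the interior of $\Theta_i^*$, (9) gives $\dot\vartheta_i=0$. At the endpoints $\dot\vartheta_i=0$ a.e. as well, because the derivative of a Lipschitz function vanishes a.e. on a level set. Therefore $\bar m_i=\rho_i$ and $\bar T=T_i^*$, completing the induction.

Almost sure convergence follows from the Borel–Cantelli lemma. □

### 3.2. The Asymptotic Variance

For the rest of §3 the distributions are continuous. Fix $\theta$ and put $W_l=\theta_l-S_l$ for $0\le l\le k$. These variables are a.s. distinct. For $l\ge1$, let $\sigma_l$ be the largest $s\in\{0,\dots,l-1\}$ with $W_s>W_l$, and put $\sigma_l=\dagger$ if there is none.

If $\theta_l$ seats remain when class $l$ starts to book, then $\sigma_l$ is the next protection level to bind. The value $0$ means that the flight sells out before any level binds, and $\dagger$ means that no level binds and seats are left over. We set $\rho_\dagger=m_\dagger=0$ and recall that $\rho_0=m_0=1$.

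Define lower triangular $k\times k$ matrices, with all other entries zero, by

$$L_{ls}=P(\sigma_l=s)\quad(1\le s<l),\qquad Q_{il}=P(W_t<W_l\text{ for all }l<t\le i)\quad(l\le i).$$

Both are continuous in $\theta$, and $Q_{ii}=1$.

LEMMA 2. *For every $\theta$:*

(a) $Q=(I-L)^{-1}$.

(b) $E\,m_{\sigma_l}=m_l$ *for each $l$.*

(c) *If $y\in\mathbb R^k$ and $z=(I-L)y$, then $2\sum_lQ_{il}\,y_lz_l\ge y_i^2+\sum_lQ_{il}z_l^2$ for each $i$.*

PROOF. (a) For $s<i$, split the event defining $Q_{is}$ according to the index $l$ that maximizes $W$ on $\{s+1,\dots,i\}$. The $l$th piece is the intersection of $\{\sigma_l=s\}$ with the event defining $Q_{il}$. The first event depends on $X_{s+1},\dots,X_l$ and the second on $X_{l+1},\dots,X_i$. Thus $Q=I+QL$.

(b) On $A_l$ we have $W_l<0=W_0$, so $\sigma_l\ne\dagger$. On $\{\sigma_l=s\}$, all of $W_{s+1},\dots,W_l$ lie below $W_s$, so $A_l$ occurs exactly when $A_s$ does. The events $\{\sigma_l=s\}$ and $A_s$ are independent. Summing over $s$ gives the claim.

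(c) The row sums of $L$ are at most one, so Jensen's inequality gives

$$2y_lz_l=y_l^2-(Ly)_l^2+z_l^2\ge y_l^2-\sum_sL_{ls}y_s^2+z_l^2 .$$

Multiply by $Q_{il}$, sum over $l$, and use (a). □

At $\theta^*$, the covariance matrix of $H$ is $\Gamma_{jl}=\min\{\rho_j,\rho_l\}-\rho_j\rho_l$. The next lemma is the key to the variance bound.

LEMMA 3. *With $L$ evaluated at $\theta^*$, every entry of $\Lambda=(I-L)\Gamma(I-L)^\top$ is nonnegative.*

PROOF. Let $Z_j=\rho_{\sigma_j}$. It takes values in $\{0\}\cup(\rho_j,1]$, and $EZ_j=\rho_j$ by Lemma 2(b). The kernel $K(x,y)=\min\{x,y\}-xy$ on $[0,1]^2$ vanishes when either argument is $0$ or $1$. Hence, for an independent copy $Z_l'$ of $Z_l$,

$$\Lambda_{jl}=E\big[K(\rho_j,\rho_l)-K(Z_j,\rho_l)-K(\rho_j,Z'_l)+K(Z_j,Z_l')\big].$$

The product terms cancel because $EZ_j=\rho_j$. Writing $\min\{x,y\}=\int_0^1\mathbf 1(x>u)\mathbf 1(y>u)\,du$, we obtain

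$$\Lambda_{jl}=\int_0^1\phi_j(u)\phi_l(u)\,du,\qquad \phi_j(u)=\mathbf 1(\rho_j>u)-P(Z_j>u).$$

The function $\phi_j$ integrates to zero. It equals the constant $q_j=P(Z_j=0)$ on $[0,\rho_j)$ and is nonpositive on $[\rho_j,1]$. By symmetry we may assume $\rho_j\le\rho_l$. Then

$$\Lambda_{jl}=\int_0^1\phi_j\,(\phi_l-q_l)\,du=\int_{\rho_l}^1\phi_j\,(\phi_l-q_l)\,du\ge0,$$

since both factors in the last integral are nonpositive. □

We now impose one local condition.

**A4.** The distributions are continuous, and each $\psi_i$ has a derivative $g_i>0$ at $\theta_i^*$.

The optimum is then unique. Let $g=\min_ig_i$, $G=\operatorname{diag}(g_1,\dots,g_k)$ and $J=Q(\theta^*)G$. The matrix $J$ is triangular with diagonal entries $g_i$. For $0\le b<2g$, define

$$\Sigma=\int_0^\infty e^{bt}\,e^{-tJ}\,\Gamma\,e^{-tJ^\top}dt. \tag{10}$$

This matrix solves $\mathcal A\Sigma=\Gamma$, where $\mathcal AY=JY+YJ^\top-bY$.

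LEMMA 4. *If $0\le b\le g$, then $\Sigma_{ii}\le\rho_i(1-\rho_i)/(2g-b)$ for every $i$.*

PROOF. Evaluate $L$ and $Q$ at $\theta^*$, and put $p=\mathrm i\omega-b/2$. By Plancherel's theorem,

$$\Sigma=\frac1{2\pi}\int_{\mathbb R}(pI+J)^{-1}\,\Gamma\,\big[(pI+J)^{-1}\big]^*d\omega ,$$

where the star on the matrix denotes its conjugate transpose. Let $D=p(pI+G)^{-1}$. By Lemma 2(a), $pI+J=Q(pI+G)(I-DL)$. Therefore

$$(pI+J)^{-1}=N(I-L),\qquad N=(I-DL)^{-1}(pI+G)^{-1},$$

and the integrand equals $N\Lambda N^*$.

Since $b\le g_j$, we have $|p|\le|p+g_j|$, and so $|D_{jj}|\le1$. Also $|p+g_j|\ge|p+g|$. Expanding $(I-DL)^{-1}$ as a finite geometric series gives $|N_{ij}|\le Q_{ij}/|p+g|$. Now Lemma 3 yields

$$(N\Lambda N^*)_{ii}\le\frac{(Q\Lambda Q^\top)_{ii}}{|p+g|^2}=\frac{\Gamma_{ii}}{(g-b/2)^2+\omega^2}.$$

Integrating over $\omega$ completes the proof. □

We can now prove the main result.

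THEOREM 2. *Assume A4 and* (6). *Put $b=1/a$ if $\alpha=1$, and $b=0$ if $\alpha<1$. If $b<2g$, then $\gamma_n^{-1}E[e^n(e^n)^\top]\to\Sigma$ from every starting point. If moreover $b\le g$, then for every $i$,*

$$\lim_{n\to\infty}\frac{E|\theta_i^n-\theta_i^*|^2}{\gamma_n}\le\frac{\rho_i(1-\rho_i)}{2g-b}. \tag{11}$$

PROOF. Change the coordinates of $\theta$ to those of $\theta^*$ one at a time, in the order $1,\dots,k$. When coordinate $l$ is changed, the measure $P(A_{l-1},S_l\in dx)$ equals $d\psi_l(x)$. Given $S_l=x$, the constraints $S_t>\theta_t$ for $l<t\le i$ all hold with probability $Q_{il}(x,\theta_{l+1},\dots,\theta_i)$. Hence

$$h_i(\theta)=\sum_{l\le i}\int_{\theta_l^*}^{\theta_l}Q_{il}(x,\theta_{l+1},\dots,\theta_i)\,d\psi_l(x). \tag{12}$$

By A4 and the continuity of $Q$, it follows that $h(\theta)=Je+o(\|e\|)$.

Let $V_n=\gamma_n^{-1}E[e^n(e^n)^\top]$, $r^n=h(\theta^n)-Je^n$ and $H^n=H(\theta^n,X^n)$. From (5),

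$$V_{n+1}=\frac{\gamma_n}{\gamma_{n+1}}\Big[V_n-\gamma_n\big(JV_n+V_nJ^\top-\Gamma+R_n\big)\Big], \tag{13}$$

where

$$R_n=\gamma_n^{-1}E\big[r^n(e^n)^\top+e^n(r^n)^\top\big]+\Gamma-E\big[H^n(H^n)^\top\big].$$

Given the past, $E[H^n_jH^n_l]=\rho_j\rho_l-\rho_jm_l-\rho_lm_j+m_{\max\{j,l\}}$, evaluated at $\theta^n$. So $E[H^n(H^n)^\top]\to\Gamma$ by Theorem 1.

For each $\varepsilon>0$ there is an $\eta>0$ such that $\|r^n\|\le\varepsilon\|e^n\|$ whenever $\|e^n\|\le\eta$. On the complementary event, $\|r^n\|\,\|e^n\|=O(n^2)$, and Theorem 1 makes its probability smaller than any power of $1/n$. Thus $\|R_n\|=o(1+\|V_n\|)$.

Since $\gamma_n/\gamma_{n+1}=1+b\gamma_n+o(\gamma_n)$, the matrices $Y_n=V_n-\Sigma$ satisfy

$$Y_{n+1}=Y_n-\gamma_n\mathcal AY_n+\gamma_n\,o(1+\|Y_n\|).$$

The eigenvalues $g_j+g_l-b$ of $\mathcal A$ are positive. Hence there are a norm and a $\nu>0$ such that $\|Y-\gamma\mathcal AY\|\le(1-2\nu\gamma)\|Y\|$ for all $Y$ and all small $\gamma$. In this norm, $\|Y_{n+1}\|\le(1-\nu\gamma_n)\|Y_n\|+o(\gamma_n)$ for large $n$. As $\sum\gamma_n=\infty$, we get $Y_n\to0$. Lemma 4 then gives (11). □

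For $\alpha=1$, the condition $b\le g$ reads $ag\ge1$, and (11) is formula (1) with $\rho=\rho_i$. Equality holds when $k=1$, so the constant cannot be lowered. For $\alpha<1$, no condition on $a$ is needed.

The first $i$ coordinates of (5) evolve on their own, so $g$ may be replaced by $\min_{j\le i}g_j$ when bounding level $i$. The slopes may themselves be small in a problem with many classes. The theorem says that nesting adds nothing beyond this.

### 3.3. Finite-Sample Bounds

This subsection uses the following conditions.

**A5.** $S_k\le c$ a.s., each $X_i$ has a density bounded by $\kappa$, and A2 holds on $[-c,2c]$. Also, $0\le\theta_1^1\le\dots\le\theta_k^1\le c$ and $\gamma_1\le c/k$.

A coordinate can rise only when it is below $c$. Together with Lemma 1, this keeps the iterates in $[-c,2c]^k$. Put $\lambda=\mu/(8k^2)$. Applying A2 with $i=1$ and $x=2c$ gives $\mu c\le1$, so $\lambda\gamma_n\le1/8$.

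Let $M_{j,i}=\max_{j\le l\le i}W_l$, and define

$$u_i(\theta)=EM_{0,i}-\sum_{j=1}^i(\rho_{j-1}-\rho_j)\,EM_{j,i},\qquad\Phi(\theta)=\sum_{i=1}^k\big[u_i(\theta)-u_i(\theta^*)\big].$$

For ordered levels, and up to a constant, $f_1u_i$ is the cost $f_{i+1}\theta_i$ of withholding $\theta_i$ seats minus the expected revenue they earn from classes $1,\dots,i$.

LEMMA 5. *Assume A5. Then $\theta^*$ minimizes each $u_i$, and for $\theta\in[-c,2c]^k$:*

(a) $\frac\mu2\|e\|^2\le\Phi\le\frac{k\kappa}2\|e\|^2$.

(b) $\langle\nabla\Phi,h\rangle\ge\lambda\Phi$ *and* $\|\nabla\Phi\|_\infty\le2k\|h\|_\infty$.

(c) $\Phi(\theta-\gamma H)\le\Phi(\theta)-\gamma\langle\nabla\Phi(\theta),H\rangle+\kappa k^2\gamma^2$ *for every $\gamma>0$ and every possible value of $H$.*

PROOF. For $j\le l\le i$, the derivative $\partial_lEM_{j,i}$ is the probability that $l$ attains the maximum. By independence, it equals $Q_{il}\,P(\sigma_l<j\text{ or }\sigma_l=\dagger)$. Summing over $j$ and using Lemma 2(b), we obtain

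$$\partial_lu_i=Q_{il}\big(\rho_l-E\rho_{\sigma_l}\big)=Q_{il}\,\big((I-L)h\big)_l. \tag{14}$$

(a) Move from $\theta$ to $\theta^*$ one coordinate at a time, in the order $1,\dots,k$. While coordinate $l$ moves, $h_s=0$ for $s<l$ and $h_l=\psi_l$, so $\partial_lu_i=Q_{il}\psi_l$. Put $\Psi_l=\int_{\theta_l^*}^{\theta_l}\psi_l(x)\,dx\ge0$. Since $0\le Q_{il}\le1=Q_{ii}$,

$$\Psi_i\le u_i(\theta)-u_i(\theta^*)\le\sum_{l\le i}\Psi_l .$$

This holds for all $\theta$, so $\theta^*$ is a minimizer. Part (a) follows from A2 and the fact that $\psi_l$ is $\kappa$-Lipschitz.

(b) The bound on $\nabla\Phi$ is immediate from (14). By (14) and Lemma 2(c), $\langle\nabla u_i,h\rangle\ge h_i^2/2$. Hence $\langle\nabla\Phi,h\rangle\ge\|h\|^2/2$.

Comparing (2) with (3) gives

$$\sup_x|F_{l+1}-F_{l+1}^*|\le\max\{\sup_x|F_l-F^*_l|,\ |h_l|\},$$

and $F_1=F_1^*$. Thus $\sup_x|F_l-F_l^*|\le\|h\|_\infty$. Since $F_l(\theta_l)=\rho_l-h_l$, it follows that $|\psi_l(\theta_l)|\le2\|h\|_\infty$. By monotonicity and A2,

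$$\Psi_l\le e_l\,\psi_l(\theta_l)\le\psi_l(\theta_l)^2/\mu\le4\|h\|^2/\mu .$$

Therefore $\Phi\le4k^2\|h\|^2/\mu$, which proves (b).

(c) The terms $-(\rho_{j-1}-\rho_j)EM_{j,i}$ are concave and lie below their tangents, so only $EM_{0,i}$ needs attention. With $H_0=0$, any two of $H_0,\dots,H_k$ differ by at most one. Let $d$ be the gap between the two largest of $W_0,\dots,W_i$. For each realization of $W$, the error in linearizing $M_{0,i}$ along the fixed vector $-\gamma H$ is at most $(\gamma-d)^+$.

If $d\le t$, then $|M_{0,j-1}-M_{j,i}|\le t$ for some $j\in\{1,\dots,i\}$. Neither $M_{0,j-1}$ nor $M_{j,i}+X_j$ depends on $X_j$, so each such event has probability at most $2\kappa t$. Hence

$$E(\gamma-d)^+=\int_0^\gamma P(d\le t)\,dt\le i\kappa\gamma^2.$$

Summing over $i$ gives (c). □

LEMMA 6. *Let $x_n\ge0$, $s_n>0$, $K\ge0$ and $0<\nu\gamma_n\le1$. Suppose that $x_{n+1}\le(1-\nu\gamma_n)x_n+K\gamma_ns_n$ and $s_{n+1}\ge(1-\nu\gamma_n/2)s_n$. Then*

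$$x_n\le x_1\prod_{t<n}(1-\nu\gamma_t)+\frac{2K}\nu s_n\le\Big(\frac{x_1}{s_1}+\frac{2K}\nu\Big)s_n .$$

PROOF. The first inequality follows by induction from $(1-\nu\gamma_n)\frac{2K}\nu+K\gamma_n=(1-\nu\gamma_n/2)\frac{2K}\nu$. For the second, the product is at most $s_n/s_1$. □

THEOREM 3. *Assume A5, and let $\gamma_n=a/(n+B)$ with $a\ge16k^2/\mu$. Then, for every $n\ge1$,*

$$E\|e^n\|^2\le\frac{k\kappa}\mu\,\|e^1\|^2\Big(\frac{\gamma_n}{\gamma_1}\Big)^2+\frac{32\,\kappa k^4}{\mu^2}\,\gamma_n. \tag{15}$$

*Suppose in addition that $|\psi_i(x)-g_i(x-\theta_i^*)|\le\kappa'(x-\theta_i^*)^2$ on $[-c,2c]$ for all $i$. Then, for every $n$ and $i$,*

$$E|e_i^n|^2\le\frac{\rho_i(1-\rho_i)}{2g-1/a}\,\gamma_n+C\gamma_n^{3/2}, \tag{16}$$

*where $C$ is bounded by a fixed polynomial in $k$, $\kappa$, $\kappa'$, $c$, $1/\mu$ and $1/\gamma_1$.*

PROOF. Write $\Phi_n=\Phi(\theta^n)$ and $b=1/a$, so that $b\le\lambda/2$. Parts (b) and (c) of Lemma 5 give

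$$E\Phi_{n+1}\le(1-\lambda\gamma_n)E\Phi_n+\kappa k^2\gamma_n^2. \tag{17}$$

We have $\gamma_{n+1}=\gamma_n/(1+b\gamma_n)\ge(1-\lambda\gamma_n/2)\gamma_n$. In particular, $\prod_{t<n}(1-\lambda\gamma_t)\le(\gamma_n/\gamma_1)^2$. Lemma 6 with $\nu=\lambda$ and $s_n=\gamma_n$, followed by Lemma 5(a), proves (15).

From here on, $C$ denotes quantities bounded by fixed polynomials in the listed parameters. We know that $E\Phi_n\le C\gamma_n$. By (12), $\|h\|\le C\|e\|$, so Lemma 5 gives $\|\nabla\Phi\|^2\le C\Phi$. Squaring Lemma 5(c), whose left side is nonnegative, we obtain

$$E\Phi_{n+1}^2\le(1-2\lambda\gamma_n)E\Phi_n^2+C\gamma_n^2E\Phi_n+C\gamma_n^4\le(1-2\lambda\gamma_n)E\Phi_n^2+C\gamma_n^3 .$$

Lemma 6 with $\nu=2\lambda$ and $s_n=\gamma_n^2$ yields $E\|e^n\|^4\le C\gamma_n^2$.

Each entry of $Q$ is $2k\kappa$-Lipschitz in the maximum norm. So (12) and the additional hypothesis give $\|r^n\|\le C\|e^n\|^2$. Consequently, in (13),

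$$\|R_n\|\le C\gamma_n^{-1}E\|e^n\|^3+CE\|e^n\|\le C\sqrt{\gamma_n}.$$

Note that $\mu\le g_i\le\kappa$. Thus $b\le g$ and $g-b\ge\lambda$. By (15) and Lemma 4, $V_n$ and $Y_n=V_n-\Sigma$ are bounded by $C$. Since $\gamma_n/\gamma_{n+1}=1+b\gamma_n$, (13) now gives

$$\|Y_{n+1}-(Y_n-\gamma_n\mathcal AY_n)\|\le C\gamma_n^{3/2}.$$

It remains to find a well-conditioned norm in which this recursion contracts. Let $\Pi$ be diagonal with $\Pi_{ll}=g_l\sum_iQ_{il}(\theta^*)\in[\mu,k\kappa]$. For $v\in\mathbb R^k$, apply Lemma 2(c) with $y=Jv$ and $z=Gv$, and sum over $i$:

$$v^\top\Pi Jv\ge\frac12\sum_{i,l}Q_{il}\,g_l^2v_l^2\ge\frac g2\,v^\top\Pi v .$$

For the inner product $\langle Y,Y'\rangle_\Pi=\operatorname{tr}(\Pi Y\Pi Y'^\top)$, this implies $\langle\mathcal AY,Y\rangle_\Pi\ge(g-b)\|Y\|_\Pi^2\ge\lambda\|Y\|_\Pi^2$. Hence

$$\|Y-\gamma_n\mathcal AY\|_\Pi\le(1-\lambda\gamma_n+C\gamma_n^2)\|Y\|_\Pi .$$

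As $Y_n$ is bounded, $\|Y_{n+1}\|_\Pi\le(1-\lambda\gamma_n)\|Y_n\|_\Pi+C\gamma_n^{3/2}$. Lemma 6 with $\nu=\lambda$ and $s_n=\sqrt{\gamma_n}$ gives $\|Y_n\|\le C\sqrt{\gamma_n}$. Together with Lemma 4, this proves (16). □

The density bound in A5 is stronger than A3. It is the sufficient condition for A3 suggested by van Ryzin and McGill. The additional hypothesis for (16) holds, for example, when the densities are Lipschitz on the real line. We have not optimized the powers of $k$.

## 4. Practical Consequences

### 4.1. Integer Demand

For integer demand and two classes, van Ryzin and McGill propose a randomized rule that can keep mixing an optimal level with a suboptimal one. Theorem 1 shows that ordinary rounding suffices for any number of classes.

COROLLARY 1. *Let demand be integer-valued, run* (5) *with steps* (6), *and round each coordinate of $\theta^n$ to the nearest integer. The expected number of flights on which the rounded vector is not in $\Theta^*$ is finite.*

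PROOF. By (3), $F_i^*$ is constant on each interval $[j,j+1)$ with $j$ an integer. So $\Theta_i^*$ has integer endpoints, and the rounded vector lies in $\Theta^*$ whenever $\operatorname{dist}(\theta^n,\Theta^*)\le1/3$. The probabilities in Theorem 1 are summable. □

The updates here use the fill events of the unrounded vector. Observing them may require information on refused requests as well as on sales.

### 4.2. Nonstationary Demand

Van Ryzin and McGill conjecture that a version of their method with nonvanishing steps will track a drifting optimum. Lemma 5 gives such a guarantee for constant steps.

COROLLARY 2. *Let the flights be independent, and use a constant step $\gamma$. Suppose that A5 holds for every flight with the same $c$, $\kappa$ and $\mu$. Suppose also that the 1-Wasserstein distances between the laws of $X_j^n$ and $X_j^{n+1}$, summed over $j$, are at most $\Delta$ for every $n$. If $\theta^{*,n}$ is the optimum for flight $n$, then*

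$$\limsup_{n\to\infty}E\|\theta^n-\theta^{*,n}\|^2\le\frac{16k^2}{\mu^2}\Big(\kappa k^2\gamma+\frac{4k\Delta}\gamma\Big).$$

PROOF. Couple the demands of consecutive flights class by class. Each $EM_{j,i}$ changes by at most $\Delta$, uniformly in $\theta$. Hence $u_i$ and its minimum each change by at most $2\Delta$, and $\Phi$ changes by at most $4k\Delta$. So (17) holds with $4k\Delta$ added on the right. Iterate and apply Lemma 5(a). □

For small $\Delta$, a step of order $\sqrt\Delta$ gives a mean-square tracking error of order $\sqrt\Delta$.

## 5. An Example with Exponential Error Growth

The classical condition for a $1/n$ rate is $ag>1/2$, whereas (11) asks for $ag\ge1$. The stronger condition cannot be relaxed.

THEOREM 4. *For every $k$ there is an instance with $\rho_k\ge1/2$ and $g_1=\dots=g_k=g$ that satisfies A1, A3, A4, and A2 on every bounded interval, and has the following property. If $\gamma_n=a/(n+B)$ and $\tau=ag>1/2$, then*

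$$\lim_{n\to\infty}n\,E|\theta_k^n-\theta_k^*|^2\ge\frac{a^2}{2\tau-1}\cdot\frac1{30k}\Big(\frac\tau{2\tau-1}\Big)^{2k-2}.$$

*For each fixed $\tau\in(1/2,1)$, the ratio of this limit to the constant in* (1) *therefore grows exponentially in $k$.*

PROOF. Let $g=1/(2k)$, $\varepsilon=1/(4k)$ and $\theta_j^*=j$. We construct the distributions and fares recursively, keeping $\rho_j\ge1-jg$.

Given $\rho_{j-1}$, put $d_j=g/\rho_{j-1}$, so that $d_j\le1/(k+1)$. Let $X_j$ have density $d_j$ on $[0,1+\varepsilon]$, and spread its remaining mass uniformly over $(1+\varepsilon,1+2\varepsilon]$. Define $\rho_j$ to be $P(A_j)$ at $\theta^*$.

On $A_{j-1}$ we have $j-1\le S_{j-1}\le j-\frac12$. Therefore

$$\rho_{j-1}-\rho_j=d_j\,E\big[(j-S_{j-1})\mathbf 1(A_{j-1})\big]\in[g/2,\,g].$$

So the fares are strictly decreasing, $\rho_j\ge1-jg\ge1/2$, and $\theta^*$ is optimal. For $x\in[j-\frac12,j+\varepsilon]$, the measure $P(A_{j-1},S_j\in dx)$ has density $d_j\rho_{j-1}=g$. This gives A4 with $g_j=g$. Since $\psi_j$ is monotone, it also gives A2 on bounded intervals. Conditions A1 and A3 are clear.

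We have $Q_{j,j-1}=P(X_j>1)=1-d_j\ge k/(k+1)$. Hence $q=\prod_{j=2}^kQ_{j,j-1}$ satisfies $q^2\ge2/15$, because $(1+1/k)^{2k-2}\le\exp(2)<7.5$. Also $\Gamma_{11}=g(1-g)\ge1/(4k)$.

Here $J=gQ$, and $Q-I$ is strictly lower triangular. With $b=1/a$ and $H=H(\theta^*,X)$, (10) becomes

$$\Sigma_{kk}=E\int_0^\infty e^{-(2g-b)t}\,w(t)^2\,dt,\qquad w(t)=\big(e^{-gt(Q-I)}H\big)_k .$$

The function $w$ is a polynomial of degree at most $k-1$, and its coefficient of $t^{k-1}$ is $(-g)^{k-1}qH_1/(k-1)!$.

Expansion in Laguerre polynomials shows that any polynomial $w$ of degree at most $r$, with coefficient $\ell$ on $t^r$, satisfies

$$\int_0^\infty e^{-\beta t}w(t)^2dt\ge\ell^2(r!)^2\beta^{-2r-1}\qquad(\beta>0).$$

Consequently,

$$\Sigma_{kk}\ge\frac{\Gamma_{11}q^2}{2g-b}\Big(\frac g{2g-b}\Big)^{2k-2}\ge\frac1{30k}\cdot\frac a{2\tau-1}\Big(\frac\tau{2\tau-1}\Big)^{2k-2}.$$

By Theorem 2, $nE|e_k^n|^2\to a\Sigma_{kk}$. Finally, $\tau/(2\tau-1)>1$ when $1/2<\tau<1$. □

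## 6. Conclusions

For independent demands and observable fill events, the algorithm converges whatever the distributions are. When the distributions are continuous and the slopes at the optimum are positive, the effect of nesting depends on the step constant. If $ag\ge1$, every level obeys the two-class variance formula as an upper bound. If $1/2<ag<1$, the rate is still $1/n$, but errors can be amplified exponentially down the fare ladder. This favors erring on the large side when choosing $a$, or using $\alpha<1$, for which (11) needs no tuning.

Two questions remain. Our finite-sample bounds require $a\ge16k^2/\mu$, and we do not know whether polynomial bounds hold down to $a=1/g$. We have also not treated protection levels that are revised during the booking period.
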